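\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\title{Terminating simplex algorithms for rational cp-factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MV}{\mathcal{V}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\MS}{\mathcal{S}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\cprat}{\widetilde{\mathcal{CP}}^{n}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\Id}{Id}

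\begin{document}

\begin{abstract}
We give a pivot rule with which the simplex algorithm of Dutour Sikiri\'c, Sch\"urmann and Vallentin separates every matrix that is not completely positive from the completely positive cone. This proves their conjecture. The rule also finds a cp-factorization whenever any sequence of pivots does. From order $20$ on, however, there are matrices with a rational cp-factorization for which no sequence of pivots terminates. We therefore add a first phase. The resulting algorithm stops on every rational input, with a rational cp-factorization or a certificate that none exists. A variant runs in polynomial time for fixed order.
\end{abstract}

\maketitle

\section{Introduction}

Many hard problems of quadratic and combinatorial optimization can be written as linear programs over the cone of completely positive matrices
\[
\CP^n=\cone\{xx\tp : x\in\R^n_{\ge0}\},
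\]
or over its dual, the cone $\COP^n$ of copositive matrices; see the survey \cite{Duer}. To verify a solution of such a program exactly one needs certificates. A matrix $A$ is shown to lie outside $\CP^n$ by a \emph{separating witness}, a matrix $W\in\COP^n$ with $\ip AW<0$. It is shown to lie inside by a \emph{cp-factorization}
\[
A=\sum_{i=1}^m\alpha_iv_iv_i\tp,\qquad \alpha_i\ge0,\quad v_i\in\R^n_{\ge0}.
\]
The factorization is \emph{rational} if all $\alpha_i$ and $v_i$ are rational; the $v_i$ may then be taken integral. We write $\cprat$ for the set of matrices having a rational cp-factorization.

The exact methods for finding such certificates are of two kinds.
\begin{enumerate}
\item Methods from convex optimization and real algebra. Anstreicher, Burer and Dickinson \cite[Section 3.3]{Dickinson} factorize rational matrices in the interior of $\CP^n$ with the ellipsoid method; that all of these lie in $\cprat$ is also proved in \cite{DSV17}. Berman and Rothblum \cite{BR} compute the cp-rank by quantifier elimination, which concerns factorizations over $\R$.
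\item Pivoting methods. The algorithm of Dutour Sikiri\'c, Sch\"urmann and Vallentin \cite{DSV} walks along the edges of a polyhedron $\MR$ with infinitely many vertices. It stops when $A$ lies in the normal cone, called the Voronoi cone, of the current vertex. Their main theorem \cite[Theorem 3.1]{DSV} asserts that for $A\in\cprat$ some choice of pivots terminates. No pivot rule is given, only the option of a breadth-first search. They conjecture \cite[Conjecture 3.2]{DSV} that a suitable rule finds a separating witness for every $A\notin\CP^n$. Dannenberg and Sch\"urmann \cite{DS} showed that for nonnegative $A\notin\CP^n$ some vertex of $\MR$ is a witness. Oertel and Sch\"urmann accelerated the main subroutine \cite{OS25} and extended the theory to other cones \cite{OS26}.
\end{enumerate}

In Section~\ref{ssec:rule} we prove the conjecture with an explicit pivot rule (Theorem~\ref{thm:rule}). The same rule finds a cp-factorization whenever any sequence of pivots does. For fixed $n$, the number of pivots is polynomial in the inverse relative distance of $A$ from the boundary of $\CP^n$.

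The phrase ``whenever any sequence of pivots does'' cannot be replaced by ``whenever $A\in\cprat$''. In Section~\ref{sec:example} we construct, for every $n\ge20$, a matrix in $\cprat$ which lies in no Voronoi cone (Theorem~\ref{thm:example}). So \cite[Theorem 3.1]{DSV} is false as stated on the boundary of $\CP^n$. It is correct in the interior, and we prove it for $n\le4$.

In Section~\ref{ssec:twophase} we remove this obstruction by a first phase which shrinks the set of admissible vectors. The resulting simplex algorithm factorizes every $A\in\cprat$, with any pivot rule. It needs no promise on the input: for all other rational matrices, including those on the boundary of $\CP^n$, it stops with a certificate for $A\notin\cprat$ (Theorem~\ref{thm:twophase}). We know of no earlier algorithm for deciding membership in $\cprat$. In Section~\ref{ssec:complexity} we show that for input of bit size $\ell$ a factorization or a certificate can be found in time $2^{n^{O(1)}}\ell^{O(1)}$ (Theorem~\ref{thm:complexity}). The estimates behind both algorithms are in Section~\ref{sec:ryshkov}.

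\section{Ryshkov polyhedra over unions of cones}
\label{sec:ryshkov}

\subsection{Rational unions}

Throughout $n\ge2$. The space $\MS^n$ of real symmetric $n\times n$ matrices has dimension $d=\binom{n+1}2$, inner product $\ip AB=\Trace(AB)$ and norm $\|B\|=\ip BB^{1/2}$. We write $B[x]=x\tp Bx$ and $|x|=\sum_i|x_i|$. For a closed set $K\subseteq\R^n_{\ge0}$ which is invariant under nonnegative scaling, let
\begin{gather*}
\CP_K=\cone\{xx\tp:x\in K\},\qquad \MS_K=\lin\CP_K,\\
\COP_K=\{B\in\MS^n:B[x]\ge0\text{ for all }x\in K\}.
\end{gather*}
The cone $\CP_K$ is closed, since it is generated by a compact set of matrices of trace~$1$.

\begin{definition}
A \emph{rational union of height at most $g$} is a set $K=\bigcup_{G\in\MG}G\,\R^n_{\ge0}$, where $\MG$ is a nonempty set of $n\times n$ matrices whose columns $u$ lie in $\Z^n_{\ge0}$ and satisfy $1\le|u|\le g$. Its \emph{Ryshkov polyhedron} is
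\[
\MR_K=\{B\in\MS_K: B[v]\ge1\text{ for all }v\in K\cap\Z^n\setminus\{0\}\},
\]
and for $P\in\MR_K$ we put $\MV_K(P)=\cone\{vv\tp: v\in K\cap\Z^n,\ P[v]=1\}$.
\end{definition}

Columns may be repeated. So by Carath\'eodory's theorem every finite union $K\neq\{0\}$ of rational polyhedral cones in $\R^n_{\ge0}$ is a rational union.

For $K=\R^n_{\ge0}$, which has height $1$, we drop the index and obtain the objects $\MR$ and $\MV(P)$ of \cite{DSV}. A \emph{Voronoi cone} is a cone $\MV(P)$ with $P$ a vertex of $\MR$. The definitions give
\begin{equation}\label{eq:optimal}
C\in\MV(P)\quad\Longrightarrow\quad \ip CP\le\ip CB\ \text{ for all }B\in\MR.
\end{equation}

\subsection{A finite list of inequalities}

The inclusion $\MR\subseteq\interior\COP^n$ was derived from Dirichlet's approximation theorem in \cite[Lemma 2.3]{DSV17}, and extended to rationally generated cones in \cite[Theorem 4.1]{OS26}. We need a quantitative form of that argument.

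\begin{lemma}\label{lem:finite}
Let $K$ be a rational union of height at most $g$, let $\Lambda\ge1$ and $h=(4ng\sqrt\Lambda)^n$. Suppose that $B\in\MS^n$ satisfies $\|B\|\le\Lambda$ and $B[v]\ge1$ for all $v\in K\cap\Z^n$ with $0<|v|\le h$. Then
\begin{equation}\label{eq:coercive}
B[x]\ge 2|x|^2/h^2\quad\text{for all }x\in K.
\end{equation}
In particular, in the ball $\|B\|\le\Lambda$ the set $\MR_K$ is defined by the inequalities with $|v|\le h$, and it has at most $h^{nd}$ vertices in this ball.
\end{lemma}

\begin{proof}
Let $G\in\MG$ and $M=G\tp BG$. The entries of $M$ have absolute value at most $g^2\Lambda$. Let $\mu$ be the minimum of $M[u]$ over all $u\ge0$ with $|u|=1$. Fix a minimizer $u$ and an index $i_0\in\supp u$. Put $m=\lceil3ng\sqrt\Lambda\rceil$, so that $2gm^{n-1}\le h$.

By Dirichlet's theorem there are an integer $q$ with $1\le q\le m^{n-1}$ and integers $z_i$ with $|z_i-qu_i|\le1/m$ for $i\in\supp u\setminus\{i_0\}$. Set $z_i=0$ outside $\supp u$, and choose $z_{i_0}$ so that $\sum_iz_i=q$. Then $r=z-qu$ is supported in $\supp u$, has coordinate sum $0$, and satisfies
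\[
|r|\le\frac{2(n-1)}m\le\frac2{3g\sqrt\Lambda}<1.
\]
Hence the integer vector $z$ is nonnegative, and $Gz\in K\cap\Z^n$ with $0<|Gz|\le gq\le h$. For small $t$ both vectors $u\pm tr$ compete in the definition of $\mu$, so $u\tp Mr=0$. Therefore
\[
1\le B[Gz]=q^2\mu+M[r]\le q^2\mu+\tfrac49,
\]
and $\mu\ge1/(2q^2)\ge2g^2/h^2$. For $x=Gy$ with $y\ge0$ we have $|x|\le g|y|$ and $B[x]\ge\mu|y|^2$. This proves \eqref{eq:coercive}.

By \eqref{eq:coercive} the inequalities with $|v|>h/\sqrt2$ hold strictly. As $\Lambda$ is arbitrary, $\MR_K$ agrees with a polyhedron in every ball. So a vertex is determined by at most $d$ tight inequalities. If its norm is at most $\Lambda$, these come from the at most $h^n$ integer vectors with entries in $[0,h-1]$.
\end{proof}

\subsection{Attaining the minimum}

Let $A\in\MS_K$ and $\varepsilon>0$. By duality, the closed ball of radius $\varepsilon$ around $A$ in $\MS_K$ lies in $\CP_K$ if and only if
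\begin{equation}\label{eq:eps}
\ip AW\ge\varepsilon\|W\|\quad\text{for all }W\in\MS_K\cap\COP_K.
\end{equation}

\begin{lemma}\label{lem:lp}
Let $K$ be a rational union and let $A\in\MS_K$ satisfy \eqref{eq:eps}. Put $\Lambda=1+\Trace(A)/\varepsilon$ and let $h$ be as in Lemma~\ref{lem:finite}. Then
\[
\Pi=\{B\in\MR_K:\ip AB\le\Trace A\}
\]
is a nonempty polytope contained in the ball $\|B\|\le\Lambda-1$, and the inequalities with $|v|>h$ can be omitted from its definition. Every minimizer $P$ of $\ip A\cdot$ on $\Pi$ satisfies $A\in\MV_K(P)$.
\end{lemma}

\begin{proof}
The orthogonal projection of $\Id$ onto $\MS_K$ lies in $\Pi$. By Lemma~\ref{lem:finite} we have $\MR_K\subseteq\COP_K$, so \eqref{eq:eps} gives the bound on the norm. Omitting the inequalities with $|v|>h$ yields a polyhedron $\Pi'$ which agrees with $\Pi$ in the ball of radius $\Lambda$. Thus $\Pi'$ is convex, contains points of norm less than $\Lambda$, and contains none of norm $\Lambda$. Hence $\Pi'=\Pi$. It follows that $P$ minimizes $\ip A\cdot$ subject only to the inequalities $B[v]\ge1$ with $|v|\le h$, and linear programming duality gives $A\in\MV_K(P)$.
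\end{proof}

For $A\in\CP^n$ let $F(A)$ be the smallest face of $\CP^n$ containing $A$, and let $Z(A)=\{x\in\R^n_{\ge0}:xx\tp\in F(A)\}$.

\begin{lemma}\label{lem:attained}
Let $A\in\CP^n\setminus\{0\}$. If $Z(A)$ is a rational union, then $\ip A\cdot$ attains its minimum on $\MR$. This is the case if $A\in\interior\CP^n$, and also if $A$ is rational and $n\le4$.
\end{lemma}

\begin{proof}
Let $K=Z(A)$. Then $A$ lies in the relative interior of $F(A)=\CP_K$, and Lemma~\ref{lem:lp} gives $B\in\MR_K$ with $A\in\MV_K(B)$. By \eqref{eq:optimal} it suffices to find a matrix in $\MR$ which takes the same values on $K$ as $B$.

Taking supporting hyperplanes at $A$ repeatedly, we obtain faces $\CP^n=F_0\supset\dots\supset F_r=F(A)$ with $F_j=F_{j-1}\cap W_j^\perp$, where $\ip{W_j}\cdot$ is nonnegative on $F_{j-1}$. Let $Z_j=\{x\ge0:xx\tp\in F_j\}$. Call a matrix \emph{good on $Z_j$} if its quadratic form is positive on $Z_j\setminus\{0\}$ and at least $1$ on $Z_j\cap\Z^n\setminus\{0\}$. By Lemma~\ref{lem:finite}, $B$ is good on $Z_r=K$.

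Suppose $B'$ is good on $Z_j$. The form $W_j$ is positive on the compact set $\{x\in Z_{j-1}:|x|=1,\ B'[x]\le0\}$. So for large $\mu$ the form $B'+\mu W_j$ is positive on $Z_{j-1}\setminus\{0\}$. It is then smaller than $1$ at only finitely many nonzero integer points of $Z_{j-1}$. These lie outside $Z_j$, so $W_j$ is positive at them. After increasing $\mu$, the matrix $B'+\mu W_j$ is good on $Z_{j-1}$. Its values on $K$ are those of $B'$. After $r$ such steps we have the required matrix.

For $A\in\interior\CP^n$ we have $Z(A)=\R^n_{\ge0}$. In general, $x\ge0$ lies in $Z(A)$ if and only if $A-\eta xx\tp\in\CP^n$ for some $\eta>0$. For $n\le4$ the cone $\CP^n$ consists of all nonnegative positive semidefinite matrices \cite{MM}. So $Z(A)$ consists of the $x\ge0$ in the range of $A$ with $x_ix_j=0$ whenever $A_{ij}=0$. For rational $A$ this is a rational union.
\end{proof}

\section{Algorithms}

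\subsection{A pivot rule and its analysis}
\label{ssec:rule}

Let $v_{i,j}=e_i+\dots+e_j$ for $i\le j$, and $v_{i,j}=0$ for $i>j$. By \cite[Lemma 2.5]{DSV} the matrix $P_0$ given by
\[
2P_0[x]=x_1^2+\sum_{i=1}^{n-1}(x_i-x_{i+1})^2+x_n^2
\]
is a vertex of $\MR$, and $P_0[v_{i,j}]=1$ for $i\le j$. We fix the matrix
\[
A_0=\sum_{i\le j}v_{i,j}v_{i,j}\tp\in\MV(P_0).
\]
The following is \cite[Procedure 3]{DSV}, with the choice in Step 2(b) specified.

\medskip
\noindent\begin{minipage}{\textwidth}
\textbf{Input:} $A\in\MS^n$.\\
\textbf{Output:} Upon termination, a cp-factorization or a separating witness.
\begin{enumerate}
\item[1.] $P\leftarrow P_0$.
\item[2.] \texttt{while} $A\notin\MV(P)$
\begin{enumerate}
\item[(a)] \texttt{if} $\ip AP<0$ \texttt{then return} the witness $P$.
\item[(b)] Among the generators $R$ of extreme rays of $\MV(P)^*$ with $\ip AR<0$ choose one which minimizes
\[
\ip{A_0}R\,/\,|\ip AR|.
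\]
\item[(c)] \texttt{if} $R\in\COP^n$ \texttt{then return} the witness $R$.
\item[(d)] Replace $P$ by the contiguous vertex $N=P+\lambda R$ of $\MR$, $\lambda>0$.
\end{enumerate}
\item[3.] \texttt{return} $A=\sum_i\alpha_iv_iv_i\tp$ with $\alpha_i\ge0$, $v_i\in\Z^n_{\ge0}$, $P[v_i]=1$ and linearly independent $v_iv_i\tp$.
\end{enumerate}
\begin{center}{\sc Procedure 1.} The simplex algorithm with the shadow rule\end{center}
\end{minipage}
\medskip

In \textbf{Step 2(b)} ties may be broken arbitrarily. The choice is the parametric rule of Gass and Saaty \cite{GS}, also known as the shadow vertex rule \cite{Borgwardt}. We use it because it confines the walk to a bounded part of $\MR$. \textbf{Steps 2(c) and 2(d)} are carried out as in \cite[Sections 3.2--3.4]{DSV}; these subroutines do not depend on \cite[Theorem 3.1]{DSV}. We call an execution of Step 2(d) a \emph{pivot}. In \textbf{Step 3} the coefficients are rational if $A$ is.

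\begin{lemma}\label{lem:shadow}
Let $P$ be a vertex visited by Procedure~1. If $B\in\MR$ and $\ip AB\le\ip AP$, then $\|P\|\le n\ip{A_0}B$.
\end{lemma}

\begin{proof}
We first show by induction that $A_0+sA\in\MV(P)$ for some $s\ge0$. For $P_0$ take $s=0$. Suppose this holds for $P$, let $R$ be chosen in Step 2(b), and put $t=\ip{A_0}R/|\ip AR|$. From $\ip{A_0+sA}R\ge0$ we get $t\ge s$. Every generator $R'$ of an extreme ray of the pointed cone $\MV(P)^*$ satisfies $\ip{A_0+tA}{R'}\ge0$. If $\ip A{R'}<0$ this follows from the choice of $R$, and otherwise from $t\ge s$. Hence
\[
A_0+tA=\sum_v\lambda_vvv\tp\quad\text{with }\lambda_v>0,\ v\in\Z^n_{\ge0},\ P[v]=1.
\]
Since $\ip{A_0+tA}R=0$ and $R[v]\ge0$, all these $v$ satisfy $R[v]=0$ and thus $N[v]=1$. So $A_0+tA\in\MV(N)$, which completes the induction.

Now \eqref{eq:optimal} gives
\[
\ip{A_0}P\le\ip{A_0}B+s\bigl(\ip AB-\ip AP\bigr)\le\ip{A_0}B.
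\]
All values $P[v_{i,j}]$ lie between $0$ and $\ip{A_0}P$. We have $P_{ii}=P[v_{i,i}]$ and, for $i<j$,
\[
2P_{ij}=P[v_{i,j}]+P[v_{i+1,j-1}]-P[v_{i+1,j}]-P[v_{i,j-1}].
\]
So every entry of $P$ has absolute value at most $\ip{A_0}P$, and the claim follows.
\end{proof}

Part (i) of the next theorem proves \cite[Conjecture 3.2]{DSV}. The hypothesis of part (ii) is necessary for any sequence of pivots, from any starting vertex, to reach Step 3.

\begin{theorem}\label{thm:rule}
Let $A\in\MS^n$.
\begin{enumerate}
\item[(i)] If $A\notin\CP^n$, then Procedure~1 stops with a separating witness.
\item[(ii)] If $A$ lies in some Voronoi cone, then Procedure~1 stops with a cp-factorization. This covers all of $\interior\CP^n$ and, for $n\le4$, all rational matrices in $\CP^n$.
\item[(iii)] If $A$ has distance at least $\delta\|A\|>0$ from the boundary of $\CP^n$, on either side, then the number of pivots is at most $(32n^7/\delta)^{n^4/2}$.
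\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $B\in\MR$ satisfies $\ip AB\le0$ or minimizes $\ip A\cdot$ on $\MR$. Every vertex $P$ from which a pivot is made has $\ip AP\ge0$ by Step 2(a). In both cases $\ip AB\le\ip AP$, and so $\|P\|\le n\ip{A_0}B$ by Lemma~\ref{lem:shadow}. By Lemma~\ref{lem:finite} there are finitely many such vertices. None is visited twice, because $\ip AP$ decreases strictly. So the procedure stops as soon as such a $B$ exists. It returns a witness if $A\notin\CP^n$ and a factorization otherwise.

(i) The path does not change when $A$ is scaled, so let $\|A\|=1$. Let $A'$ be the point of $\CP^n$ nearest to $A$, and $\gamma=\|A'-A\|\in(0,1]$. Then $W=(A'-A)/\gamma$ is copositive, $\|W\|=1$ and $\ip AW=-\gamma$. Since $\Trace A\le\sqrt n$, the matrix
\[
B=\Id+\frac{\sqrt n}\gamma W\in\MR
\]
satisfies $\ip AB\le0$ and $\|B\|\le2\sqrt n/\gamma$.

(ii) If $A$ lies in a Voronoi cone, a minimizer exists by \eqref{eq:optimal}. In the two special cases it exists by Lemma~\ref{lem:attained}, the matrix $A=0$ being trivial. So the procedure reaches a Voronoi cone containing $A$ in these cases too.

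(iii) Let $\|A\|=1$. We can choose $B$ with $\|B\|\le2\sqrt n/\delta$. Outside $\CP^n$ this was shown in (i). Inside it follows from Lemma~\ref{lem:lp} with $K=\R^n_{\ge0}$ and $\varepsilon=\delta$. As $\|A_0\|\le\Trace A_0\le n^3$, all pivots start from vertices of norm at most $\Lambda=2n^5/\delta$. By Lemma~\ref{lem:finite} there are at most $(16n^2\Lambda)^{n^2d/2}$ of these, and $d\le n^2$.
\end{proof}

\subsection{A two-phase algorithm for all rational inputs}
\label{ssec:twophase}

Procedure~1 runs forever exactly on the boundary matrices which lie in no Voronoi cone. To treat these we need a certificate for $A\notin\cprat$ which makes sense also when $A\in\CP^n$. We use the classical idea of lexicographic separation. A real vector is \emph{lexicographically positive} if it is nonzero and its first nonzero entry is positive.

\begin{definition}
A \emph{lexicographic witness} for $A\ne0$ is a sequence $W_1,\dots,W_r\in\MS^n$ such that $\ip A{W_j}\le0$ for all $j$, and $(W_1[v],\dots,W_r[v])$ is lexicographically positive for all $v\in\Z^n_{\ge0}\setminus\{0\}$.
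\end{definition}

Such a sequence shows $A\notin\cprat$. Indeed, a rational cp-factorization would make $(\ip A{W_1},\dots,\ip A{W_r})$ a positive combination of lexicographically positive vectors, so that it would have a positive entry.

The algorithm keeps a rational linear subspace $L_I\subseteq\R^I=\lin\{e_i:i\in I\}$ for every nonempty $I\subseteq\{1,\dots,n\}$. At each moment $K$ denotes the set
\[
K=\bigcup_I\,(L_I\cap\R^n_{\ge0}).
\]
It is $\{0\}$ or a rational union.

\medskip
\noindent\begin{minipage}{\textwidth}
\textbf{Input:} A rational matrix $A\in\MS^n\setminus\{0\}$.\\
\textbf{Output:} A rational cp-factorization or a lexicographic witness.
\begin{enumerate}
\item[1.] $L_I\leftarrow\R^I$ for all $I$.
\item[2.] \texttt{while} some $W\in\COP_K$ with $\ip AW\le0$ is positive at a point of $K$
\begin{enumerate}
\item[(a)] Compute such a $W$ with real algebraic entries, and record it.
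\item[(b)] $L_I\leftarrow\lin\{x\in L_I\cap\Q^n: x\tp Wy=0\text{ for all }y\in L_I\}$ for all $I$.
\end{enumerate}
\item[3.] \texttt{if} $K=\{0\}$ \texttt{then return} the recorded matrices $W_1,\dots,W_r$.
\item[4.] Find a vertex $P$ of $\MR_K$ with $\ip AP\le\Trace A$.
\item[5.] \texttt{while} $A\notin\MV_K(P)$, replace $P$ by any contiguous vertex $N$ of $\MR_K$ with $\ip AN<\ip AP$.
\item[6.] \texttt{return} $A=\sum_i\alpha_iv_iv_i\tp$ with $\alpha_i\ge0$, $v_i\in K\cap\Z^n$, $P[v_i]=1$ and linearly independent $v_iv_i\tp$.
\end{enumerate}
\begin{center}{\sc Algorithm 2.} The two-phase simplex algorithm\end{center}
\end{minipage}
\medskip

\textbf{Steps 1--3} form the first phase. It is a facial reduction in the sense of Borwein and Wolkowicz \cite{BW}, in which only the rational part of each zero set is kept. Passing from an algebraic hyperplane to its rational points is a device of Khachiyan and Porkolab \cite{KP}, also used by Safey El Din and Zhi \cite{SZ}.

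For the test in \textbf{Step 2} and for \textbf{Step 2(a)} we use the following consequence of the quantifier elimination and sampling algorithms of Basu, Pollack and Roy \cite{BPR}; see also \cite[Section 2]{KP}.

\begin{theorem}[\cite{BPR,KP}]\label{thm:qe}
There is an absolute constant $c$ with the following property. Consider a prenex formula over $\R$ with at most two blocks of quantifiers, at most $k$ variables in all, and at most $s$ atoms. Suppose the atoms are sign conditions on integer polynomials of degree at most $4$ with coefficients of bit size at most $\tau$. Let $D=(2s)^{k^c}$. In time $(D\tau)^{O(1)}$ one can decide whether the formula has a solution, and if so compute one with coordinates in a real number field $\Q(\vartheta)$ of degree $O(D)$. The minimal polynomial of $\vartheta$, an isolating interval, and the coordinates in the basis $1,\vartheta,\vartheta^2,\dots$ have bit size $O(D\tau)$.
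\end{theorem}

In Step 2 we apply it to the formula
\begin{equation}\label{eq:formula}
z\in K\ \wedge\ W[z]>0\ \wedge\ \ip AW\le0\ \wedge\ \forall x\,(x\in K\Rightarrow W[x]\ge0)
\end{equation}
with free variables $W$ and $z$. In \textbf{Step 2(b)} we write $W=\sum_{i<\deg\vartheta}\vartheta^iW^{(i)}$ with rational matrices $W^{(i)}$. The new $L_I$ is cut out of the old one by the rational equations $x\tp W^{(i)}y=0$, where $y$ runs through a rational basis of the old $L_I$. The following proof explains \textbf{Steps 4--6}.

\begin{theorem}\label{thm:twophase}
Algorithm~2 stops for every input and all choices in Steps 2, 4 and 5. If $A\in\cprat$ it returns a rational cp-factorization. Otherwise it returns a lexicographic witness of length at most $d$.
\end{theorem}

\begin{proof}
In each round of Step 2 the set $K$ shrinks. The form $W$ vanishes on the new $K$ but not on the old one, so $\dim\MS_K$ drops. Hence there are $r\le d$ rounds. Let $L_I^j$ be the subspace $L_I$ after $j$ rounds.

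Suppose that $K=\{0\}$ at the end. Let $v\in\Z^n_{\ge0}\setminus\{0\}$ and $I=\supp v$. Then $v\in L_I^0$ and $v\notin L_I^r$. Let $j$ be minimal with $v\notin L_I^j$. We have $W_i[v]=0$ for $i<j$, and $W_j[v]\ge0$. Assume $W_j[v]=0$. For $y\in L_I^{j-1}\subseteq\R^I$ and small $t$, the vectors $v\pm ty$ lie in $L_I^{j-1}\cap\R^n_{\ge0}$, where the form $W_j$ is nonnegative. This forces $v\tp W_jy=0$. So $v\in L_I^j$, a contradiction. Thus $W_j[v]>0$, and $W_1,\dots,W_r$ is a lexicographic witness.

Suppose now that $K\neq\{0\}$ at the end. Let $U$ be the component of $A$ orthogonal to $\MS_K$. If $U\ne0$, then for large $t$ the matrix $W=\Id-tU$ satisfies the condition of Step 2, which is impossible. So $A\in\MS_K$. A nonzero $W\in\MS_K\cap\COP_K$ is positive at some point of $K$, and therefore $\ip AW>0$. By compactness \eqref{eq:eps} holds for some $\varepsilon>0$. To compute one, apply Theorem~\ref{thm:qe} to
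\begin{multline}\label{eq:rho}
\rho>0\ \wedge\ \forall W\,\exists x\ \bigl[\,W\notin\MS_K\ \vee\ (x\in K\wedge W[x]<0)\\
\vee\ (\ip AW\ge0\wedge\|W\|^2\le\rho^2\ip AW^2)\,\bigr]
\end{multline}
and let $1/\varepsilon$ be an integer not smaller than the solution $\rho$.

Take $\Lambda$, $h$ and $\Pi$ from Lemma~\ref{lem:lp}, and consider the finite rational linear program
\begin{equation}\label{eq:lp}
\min\{\ip AB: B\in\MS_K,\ B[v]\ge1\text{ for }v\in K\cap\Z^n,\ 0<|v|\le h\}.
\end{equation}
Its feasible points of value at most $\Trace A$ form the polytope $\Pi$, which contains the projection of $\Id$. From this point the usual purification step of linear programming leads to a vertex of no larger value. By Lemmas~\ref{lem:finite} and~\ref{lem:lp} the feasible region agrees with $\MR_K$ in a neighborhood of $\Pi$. So Steps 4 and 5 are the ordinary simplex method for \eqref{eq:lp}, moving along edges inside $\Pi$. After at most $h^{nd}$ pivots it reaches a minimizer $P$, and $A\in\MV_K(P)$. Carath\'eodory's theorem gives the representation in Step 6. Its coefficients are the unique solution of a rational linear system, hence rational.

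The two possible outputs exclude each other, so the output is a factorization exactly when $A\in\cprat$.
\end{proof}

\subsection{Bit complexity}
\label{ssec:complexity}

The first phase alone decides membership in $\cprat$. In the positive case it places $A$ in the relative interior of a rationally generated cone. There rounding becomes possible, as it is in the interior of $\CP^n$ (compare \cite[Section 3.3]{Dickinson}).

\begin{theorem}\label{thm:complexity}
Let $A\ne0$ be a rational symmetric $n\times n$ matrix of bit size $\ell$.
\begin{enumerate}
\item[(i)] The first phase of Algorithm~2 takes time $2^{n^{O(1)}}\ell^{O(1)}$.
\item[(ii)] The output of Algorithm~2 has bit size at most $2^{n^{O(1)}}\ell$. If $A$ is integral and $n$ is fixed, the number of pivots is bounded by a polynomial in $\|A\|$.
\item[(iii)] If $A\in\cprat$, a rational cp-factorization can be computed in time $2^{n^{O(1)}}\ell^{O(1)}$.
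\end{enumerate}
\end{theorem}

\begin{proof}
We write $E$ for a quantity of the form $2^{n^{O(1)}}$, not always the same.

(i) Suppose that each $L_I$ is given by at most $n$ equations of bit size at most $\sigma$, where $\sigma\ge\ell$. Then \eqref{eq:formula} has $O(n^2)$ variables and $O(n2^n)$ atoms. By Theorem~\ref{thm:qe} a round takes time $E\sigma^{O(1)}$, and $W$ has bit size at most $E\sigma$. The same bound holds for the equations of the new $L_I$, of which we keep at most $n$ independent ones. There are at most $d$ rounds, and $E^d$ is again of the form $2^{n^{O(1)}}$. So all $W_j$ and $L_I$ have bit size at most $E\ell$, and (i) follows.

(ii) It remains to treat the case $K\ne\{0\}$. Each cone $L_I\cap\R^n_{\ge0}$ has at most $2^n$ extreme rays, and by Cramer's rule they have integral generators of bit size at most $E\ell$. So we can write $K$ as a rational union with $\#\MG\le E$ and $\log g\le E\ell$. The space $\MS_K$ is spanned by the matrices $(u+u')(u+u')\tp$, where $u,u'$ are columns of a common $G\in\MG$. Hence it has a basis and equations of bit size at most $E\ell$. Theorem~\ref{thm:qe}, applied to \eqref{eq:rho}, now allows us to take $\log(1/\varepsilon)\le E\ell$. Therefore $\log h\le E\ell$.

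The output consists of at most $d$ vectors with $|v_i|\le h$, and of coefficients given by Cramer's rule. The number of pivots is at most $h^{nd}\le2^{E\ell}$. For integral $A$ we have $\ell=O(n^2\log(2\|A\|))$.

(iii) We replace Steps 4--6 as follows. Compute an orthogonal rational basis $U_1,\dots,U_m$ of $\MS_K$ with $\frac12\le\|U_j\|\le1$. By \eqref{eq:eps} each of the matrices $A\pm\varepsilon U_j$ lies in $\CP_K$. By Carath\'eodory's theorem it has the form
\[
\sum_{i=1}^d(G_iy_i)(G_iy_i)\tp\quad\text{with }G_i\in\MG,\ y_i\in\R^n_{\ge0}.
\]
We find such a representation by applying Theorem~\ref{thm:qe} to each of the $(\#\MG)^d$ choices of the $G_i$. Here $|y_i|^2\le|G_iy_i|^2\le n\Trace(A\pm\varepsilon U_j)$. So replacing the $y_i$ by nonnegative approximations with $E\ell$ binary digits gives matrices $A_j^\pm\in\MS_K$, with known rational cp-factorizations, such that
\[
\|A_j^\pm-(A\pm\varepsilon U_j)\|\le\frac\varepsilon{2\sqrt m}.
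\]
For every $W\in\MS_K$ there are an index $j$ and a sign with $\ip W{\pm U_j}\ge\|W\|/(2\sqrt m)$, and then $\ip W{A_j^\pm-A}\ge0$. So no hyperplane separates $A$ strictly from the $A_j^\pm$, and $A$ lies in their convex hull. Linear programming finds rational coefficients in polynomial time.
\end{proof}

\section{An example of rank $4$}
\label{sec:example}

The proof of \cite[Theorem 3.1]{DSV} uses the assertion that the Voronoi cones cover $\cprat$. In this section we show that they do not. So no pivot rule, and no search of the graph of $\MR$ for a Voronoi cone containing $A$, can replace the first phase of Algorithm~2. In view of Lemma~\ref{lem:attained}, the example needs a face of $\CP^n$ in which irrational vectors occur. We first construct the configuration in $\R^4$ and then embed it into an orthant.

\subsection{Eight rational and two irrational zeros}

Let $\varphi=(1+\sqrt5)/2$ and $\omega=122-22\varphi$. Note that $\omega>81$. For $\xi=(w,x,y,z)\tp\in\R^4$ define $Q_0,Q_1,W\in\MS^4$ by
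\[
Q_0[\xi]=wy-x^2,\qquad Q_1[\xi]=y^2+wz,\qquad W=\omega Q_0+Q_1.
\]
Let $\xi_1,\dots,\xi_7$ be the vectors $(1,s,s^2,-s^4)\tp$ for $s=-3,\dots,3$, and let $\xi_8=(0,0,0,1)\tp$. Both $Q_0$ and $Q_1$ vanish at these eight vectors. For $1\le t\le5/3$ put
\begin{align*}
a(t)&=(1,\,-5-t,\,24+10t,\,-454-524t)\tp,\\
b(t)&=(1,\,4+t,\,13+12t,\,241-844t)\tp.
\end{align*}
Substituting, we find
\begin{align*}
Q_0[a(t)]&=-1-t^2,& Q_1[a(t)]&=100t^2-44t+122,\\
Q_0[b(t)]&=(t-1)(3-t),& Q_1[b(t)]&=144t^2-532t+410,
\end{align*}
and with $\varphi^2=\varphi+1$ this gives
\begin{equation}\label{eq:squares}
W[a(t)]=22\varphi^{-1}(t-\varphi)^2,\qquad W[b(t)]=22\varphi^2(t-\varphi)^2.
\end{equation}
We have $1<\varphi<5/3$, and we write $a=a(\varphi)$, $b=b(\varphi)$. No nonzero multiple of $a$ or of $b$ is rational. Let $C$ be the cone generated by the twelve rational vectors
\[
\xi_1,\dots,\xi_8,\quad a(1),\quad a(5/3),\quad b(1),\quad b(5/3).
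\]
We call the eight points $\xi_i$ and the two segments $\{a(t)\}$, $\{b(t)\}$ the ten \emph{pieces}.

\begin{lemma}\label{lem:zeros}
If $\xi,\xi'$ belong to different pieces, then $\xi\tp W\xi'>0$. The form $W$ is nonnegative on $C$, and its zeros in $C$ are the nonnegative multiples of $\xi_1,\dots,\xi_8,a,b$.
\end{lemma}

\begin{proof}
If $\xi'=\xi_8$, then $2\xi\tp W\xi'=w=1$. If neither vector is $\xi_8$, then $w=w'=1$ and
\[
2\xi\tp W\xi'=W[\xi]+W[\xi']+\omega(x-x')^2-(y-y')^2.
\]
By \eqref{eq:squares} and $\omega>81$ it suffices to show $x\ne x'$ and $|y-y'|\le9|x-x'|$. The pieces $\{a(t)\},\xi_1,\dots,\xi_7,\{b(t)\}$ are listed in order of strictly increasing $x$. By the triangle inequality we need only consider consecutive ones. Between consecutive $\xi_i$ the slope is at most $5$ in absolute value. For $a(t)$ and $\xi_1$ the inequality reads $15+10t\le9(2+t)$. For $\xi_7$ and $b(t)$ it reads $4+12t\le9(1+t)$. Both hold for $1\le t\le5/3$.

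Every element of $C$ is a nonnegative combination of ten vectors, one from each piece. When $W$ is evaluated at it, all terms are nonnegative, and a mixed term is positive as soon as two coefficients are. Together with \eqref{eq:squares} this proves the second assertion.
\end{proof}

\begin{lemma}\label{lem:relation}
The matrices $\xi_i\xi_i\tp$ are linearly independent. There are $\alpha,\beta>0$ and real numbers $c_1,\dots,c_8$, at least one of them negative, with
\begin{equation}\label{eq:relation}
\alpha\,aa\tp+\beta\,bb\tp=\sum_{i=1}^8c_i\,\xi_i\xi_i\tp.
\end{equation}
\end{lemma}

\begin{proof}
The forms $w^2,wx,wy,xy,y^2,-xz,-yz$ vanish at $\xi_8$ and take the values $1,s,\dots,s^6$ at $(1,s,s^2,-s^4)\tp$. Independence thus follows from Vandermonde's determinant. Since $\dim\MS^4=10$, the $\xi_i\xi_i\tp$ form a basis of $\{Q_0,Q_1\}^\perp$.

Put $\alpha=Q_0[b]>0$ and $\beta=-Q_0[a]>0$. The left side of \eqref{eq:relation} is orthogonal to $Q_0$ and to $W$, hence also to $Q_1$. So the $c_i$ exist. If all were nonnegative, some $\xi_i$ would lie in the range of the left side, say $\xi_i=\lambda a+\mu b$. Then $0=W[\xi_i]=2\lambda\mu\,a\tp Wb$, and $\lambda\mu=0$ by Lemma~\ref{lem:zeros}. This is impossible since $\xi_i$ is rational.
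\end{proof}

\subsection{A matrix in no Voronoi cone}

We now choose the embedding so that the coefficients in \eqref{eq:relation}, taken with respect to primitive integer vectors, have a negative sum.

\begin{theorem}\label{thm:example}
For every $n\ge20$ there are $v_1,\dots,v_8\in\Z^n_{\ge0}$ such that $A=\sum_{i=1}^8v_iv_i\tp$ has rank $4$ and $A\notin\MV(P)$ for all $P\in\MR$. In particular $A\in\cprat$, but \cite[Algorithm 1]{DSV} does not terminate on $A$ for any starting vertex and any choice of pivots.
\end{theorem}

\begin{proof}
The cone $C$ is four-dimensional. It is pointed, since $w=1$ at all generators except $\xi_8$, where $w=0$. A cross-section is a $3$-polytope with at most $12$ vertices, which by Euler's formula has at most $2\cdot12-4=20$ facets. Repeating rows if necessary, we obtain $T\in\Z^{n\times4}$ of rank $4$ with $C=\{\xi:T\xi\ge0\}$.

Let $u_i\in\Z^n_{\ge0}$ be the primitive vector on the ray of $T\xi_i$. Multiplying \eqref{eq:relation} by $T$ and $T\tp$ gives
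\[
Y=\sum_{i=1}^8c_i'\,u_iu_i\tp\in\CP^n,\qquad\text{with }c_k'<0\text{ for some }k.
\]
For $i\ne k$ we have $\supp u_i\not\subseteq\supp u_k$. Otherwise $\xi_k-\eta\xi_i$ would lie in $C$ for small $\eta>0$, whereas $W[\xi_k-\eta\xi_i]=-2\eta\,\xi_k\tp W\xi_i<0$.

Choose a prime $p$, larger than all entries of the $u_i$, such that
\begin{equation}\label{eq:prime}
p^2c_k'+\sum_{i\ne k}c_i'<0.
\end{equation}
Let $D$ be the diagonal matrix with entries $p$ on $\supp u_k$ and $1$ elsewhere. Put $v_k=u_k=Du_k/p$ and $v_i=Du_i$ for $i\ne k$. All $v_i$ are primitive. Indeed, for $i\ne k$ the only possible common prime divisor of the entries is $p$, and $v_i$ has a nonzero entry smaller than $p$ outside $\supp u_k$. The matrix $A=\sum_iv_iv_i\tp$ has range $DT\,\R^4$.

Suppose $A\in\MV(P)$ with $P\in\MR$, say $A=\sum_v\lambda_vvv\tp$ with $\lambda_v>0$, $v\in\Z^n_{\ge0}$ and $P[v]=1$. Each such $v$ is primitive, as $P\in\MR$. It lies in the range of $A$, so $v=DT\xi_v$ for a nonzero rational $\xi_v\in C$. Applying a left inverse of $DT$, we see that $\sum_v\lambda_v\xi_v\xi_v\tp$ is a linear combination of the $\xi_i\xi_i\tp$. Hence $\sum_v\lambda_vW[\xi_v]=0$. By Lemma~\ref{lem:zeros} each $\xi_v$ is a positive multiple of some $\xi_i$, and then $v=v_i$. Since the $v_iv_i\tp$ are linearly independent, all eight must occur. So $P[v_i]=1$ for all $i$, and \eqref{eq:prime} yields
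\[
\ip P{DYD}=p^2c_k'+\sum_{i\ne k}c_i'<0.
\]
This is a contradiction, because $P\in\COP^n$ and $DYD\in\CP^n$.
\end{proof}

By Theorems~\ref{thm:rule} and~\ref{thm:example}, the smallest $n$ for which the Voronoi cones fail to cover $\cprat$ lies between $5$ and $20$. We do not know its value.

\end{document}
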